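\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\sm}{\setminus}
\newcommand{\one}{\mathbf 1}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\poly}{poly}
\newcommand{\Grow}{\texttt{Grow}}
\newcommand{\Trim}{\texttt{Trim}}
\newcommand{\Peel}{\texttt{Peel}}
\newcommand{\Refine}{\texttt{Refine}}

\title{A Regularity Lemma for All Overlapping Communities\\ of a Graph, in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

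\begin{document}
\maketitle

\begin{abstract}
A community in a graph is a set of vertices with no sparse internal cut. A graph can have exponentially many communities, which may be sparse, triangle-free, and overlapping in any pattern. We ask whether one short list can describe all of them.

We prove that it can, for every graph. The list consists of \emph{models}, which are expanders with fractional vertex memberships, and every vertex belongs to a constant number of models. Every community of constant conductance lies almost entirely inside some model and is statistically indistinguishable from it. This holds for any bounded number of vertex and edge statistics, even when they are chosen after the model is seen. The list is computed in time $m^{1+o(1)}$, and no constant depends on the size or the degrees of the graph.

As a consequence, we determine how much conductance is lost in covering all communities with constant overlap. With fractional memberships, a loss factor arbitrarily close to $1$ is possible. With ordinary sets, covering a $(1-\gamma)$-fraction of every community of conductance $\eps$ is possible at conductance $\gamma^{\Theta(1/\eps)}$ and no better, and we attain this bound in almost-linear time.
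\end{abstract}

\section{Introduction}

Networks have many communities, of many sizes, and these communities overlap. Someone exploring a network would like a single list that accounts for all of them, in which no vertex appears too often.

Basu and Seshadhri~\cite{BS26} recently showed how to account for every community of a certain kind, with no assumption on the input graph. They define a \emph{triadic cohort} by three conditions: diameter two, many triangles on every edge, and expansion. Their algorithm outputs dense sets, and each cohort with a ``sole'' member is nearly contained in an output set of comparable size. The first two conditions keep a cohort close to any one of its vertices, which is what lets a seed find it. The third condition says that the set holds together. It is essentially the measure of cluster quality of Kannan, Vempala and Vetta~\cite{KVV04}, and it also makes sense for communities that are large and sparse.

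Two difficulties arise if we keep only the third condition. The usual way to find expanding sets is to cut recursively, which loses a factor $\log n$ and may shred any given community. In addition, containment now says little. If the graph is itself an expander, its vertex set contains every community and tells us nothing about any of them.

This leads to our question: \emph{is there a fast algorithm that, given any graph, outputs a list of bounded overlap in which every community has an entry that both contains it and resembles it?}

\subsection{Our Contributions}

We answer this question positively.

\begin{itemize}
\item \emph{A regularity lemma for communities:} Every graph has a list of expanding models such that each community looks like a random sample from one of them (Theorem~\ref{thm:main}). For example, the two agree on the fraction of edges that leave and on the averages of given vertex attributes. The overlap is bounded at every vertex. We need no condition on triangles, diameter or identifiability.
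\item \emph{Almost-linear time:} The list is computed in time $m^{1+o(1)}$, without enumerating triangles or communities.
\item \emph{Covering without loss:} The statistics may depend on the model, so properties of a community can be transferred to its model. We deduce that there is a list of constant overlap in which every community is nearly contained in a model of essentially the same conductance, or better (Theorem~\ref{thm:lossless}). A version holds for directed graphs.
\item \emph{The price of all-or-nothing membership:} If the output must consist of sets, the best possible conductance is $\gamma^{\Theta(1/\eps)}$ (Theorems~\ref{thm:sets} and~\ref{thm:lower}). Fractional membership is therefore exponentially more powerful. We also show that the overlap must be exponential in $1/\eps$, and that one cannot ask for output sets of size comparable to the communities.
\end{itemize}

The results are theoretical. The constants are far too large for direct use, and we report no experiments.

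\subsection{Related Work}

Distribution-free guarantees for finding many dense subgraphs were given by Gupta, Roughgarden and Seshadhri~\cite{GRS16} for disjoint output, and by~\cite{BS26} for overlapping output. Arora et al.~\cite{AGSS12} and Balcan et al.~\cite{BBBCT13} list overlapping communities under conditions that separate members from non-members. For dense communities, these results give size and density guarantees that ours do not. Theorem~\ref{thm:lower} shows that the size guarantee cannot be extended to all communities with bounded overlap.

An expander decomposition partitions a graph into sets of conductance $\phi$ while cutting few edges~\cite{KVV04,SW19}. The optimal fraction of cut edges is $\Theta(\phi\log n)$, and polynomial time almost attains it~\cite{BJS26}; see~\cite{MS15} for related lower bounds. This is vacuous for constant $\phi$, and it promises nothing about an individual community. Kun~\cite{Kun16} obtains constant conductance for special graphs, such as sofic approximations of groups with property (T). Regularity lemmas~\cite{FK99}, including those with intersecting blocks~\cite{FCBL24}, approximate a graph up to a global error. They cannot see a community of volume $o(m)$. Our error is relative to each community.

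We borrow several tools. The predict-and-correct potential argument comes from weak regularity and multicalibration~\cite{FK99,TTV09,HKRR18}, and branching over its outcomes is in the spirit of the container method~\cite{BMS15,ST15}. Our peeling procedure is inspired by~\cite{Kun16}. It uses trimming~\cite{SW19}, flow-based cut improvement~\cite{AL08,OZ14}, and a variant of the heat-kernel algorithm of~\cite{OSV12}. Our growth step is a variant of the PageRank push method~\cite{ACL06}. The new idea is to use flows as statistical tests, which force a model to expand wherever it predicts a community well.

\section{The problem setup}\label{sec:setup}

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges and no isolated vertices. The degree $d_v$ and the volume $\vol(A)=\sum_{v\in A}d_v$ always refer to $G$. We write $E(S)$ for the set of edges inside $S$, and $e(A,B)$ for the number of edges between disjoint sets $A$ and $B$.

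\begin{definition}
A \emph{model} $M=(S,\pi,c)$ consists of a nonempty \emph{support} $S\subseteq V$, \emph{memberships} $\pi:S\to(0,1]$, and weights $0\le c(uv)\le\min(\pi(u),\pi(v))$ on $E(S)$. The \emph{mass} of $v$ is $\mu(v)=\pi(v)d_v$. The \emph{conductance} is
\[
\Phi(M)=\min_{\emptyset\ne A\subsetneq S}\frac{c(A,S\sm A)}{\min(\mu(A),\mu(S\sm A))},
\]
with $\Phi(M)=1$ if $|S|=1$. We identify a set $H$ with the model on $H$ that has $\pi\equiv c\equiv1$. It is an \emph{$\eps$-community} if $\Phi(H)\ge\eps$.
\end{definition}

One can think of $\pi(v)$ and $c(uv)$ as proportional to the probabilities that a random community contains $v$ and $uv$. The vertex set of every $\eps$-triadic cohort of~\cite{BS26} is an $\eps$-community.

The \emph{overlap} of a family is the largest number of its members whose supports contain one vertex. We say that $S$ \emph{$(1-\gamma)$-contains} $H$ if $\vol(H\sm S)\le\gamma\vol(H)$.

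\begin{definition}
A \emph{statistic} is a function $F:V\cup E\to[0,1]$. Its value on a model, and hence on a set, is
\[
\avg F_M=\frac1{\mu(S)}\Big(\sum_{v\in S}\mu(v)F(v)+\sum_{e\in E(S)}c(e)F(e)\Big).
\]
A \emph{$k$-auditor} is any procedure that receives a model and returns at most $k$ statistics.
\end{definition}

Running times count arithmetic operations, and statistics have $O(\log n)$ bits of precision. Here is our main result.

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1]$, $\gamma\in(0,1/2]$ and $k\ge1$. Given $G$ and a $k$-auditor, a randomized algorithm outputs, with high probability, a family of models with the following properties.
\begin{enumerate}
\item The overlap is at most $(2k)^{\poly(1/\eps,1/\gamma)}$.
\item Every model has conductance $\Omega(\eps^2\gamma^2)$, and its memberships are at least $2^{-O(1/(\eps\gamma))}$.
\item For \emph{every} $\eps$-community $H$, some model $M$ in the family $(1-\gamma)$-contains $H$ and satisfies $|\avg F_H-\avg F_M|\le\gamma$ for every statistic $F$ that the auditor returns on $M$.
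\end{enumerate}
The algorithm calls the auditor once per output model, and otherwise takes time $O_{\eps,\gamma,k}(m^{1+o(1)})$.
\end{theorem}

The auditor sees $M$ before it chooses the statistics. It can therefore search $M$ for a defect, and any defect that it finds is also a defect of $H$. We use this in Section~\ref{sec:cons}.

\subsection{Preliminaries}\label{sec:prelims}

\begin{lemma}\label{lem:major}
Suppose that a partition of an $\eps$-community $H$ cuts at most $\kappa\vol(H)$ edges, where $\kappa<\eps/2$. Then some part $(1-\kappa/\eps)$-contains $H$.
\end{lemma}
\begin{proof}
If every part had volume at most $\vol(H)/2$, at least $\eps\vol(H)/2$ edges would be cut. So some part $P$ is larger, and $\eps\vol(H\sm P)\le e(P,H\sm P)\le\kappa\vol(H)$.
\end{proof}

The next lemma turns half of a community into nearly all of it. It is proved in Appendix~\ref{app:prelims}.

\begin{lemma}\label{lem:grow}
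For $\kappa\in(0,1/2]$, let $\theta=\theta(\kappa)=2^{-9\lceil\log_2(1/\kappa)\rceil/\eps}$. Given $S\subseteq V$, one can compute a set $Z=\Grow(S,\kappa)\supseteq S$ in time $O_\theta(\vol(S))$, with the following properties.
\begin{enumerate}
\item $\vol(Z)\le\vol(S)/\theta$. Growing all members of a family multiplies its overlap by at most $1/\theta$.
\item If $S$ $\frac12$-contains an $\eps$-community $H$, then $Z$ $(1-\kappa)$-contains $H$.
\item $\Phi(Z)\ge\theta\,\Phi(S)/3$.
\end{enumerate}
\end{lemma}

A \emph{weighted graph} on $W$ has edge weights $c$ and positive masses $\mu$ with $\sum_vc(uv)\le\mu(u)$. A \emph{flow} is a function with $f(u,v)=-f(v,u)$ and $|f(u,v)|\le c(uv)$. We write $\dv f(u)=\sum_vf(u,v)$. We use the following form of the max-flow min-cut theorem.

\begin{fact}[\cite{Gale57}]\label{fact:flow}
Let $b:W\to[-\infty,\infty)$. There is a flow with $\dv f\ge b$ if and only if $b(Q)\le c(Q,W\sm Q)$ for all $Q\subseteq W$.
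\end{fact}

Write $\partial(A)=c(A,W\sm A)$. A set $S$ is \emph{$\beta$-tight in $W$} if
\[
c(Q,W\sm S)\le c(Q,S\sm Q)+\beta\mu(Q)\qquad\text{for all }Q\subseteq S.
\]
Let $\Trim_\beta(A)$ be a minimizer of $\partial(S)-\beta\mu(S)$ over $S\subseteq A$. It is found by one minimum cut computation.

\begin{lemma}\label{lem:trim}
The set $S=\Trim_\beta(A)$ is $\beta$-tight, and $\mu(S)\ge\mu(A)-\partial(A)/\beta$.
\end{lemma}
\begin{proof}
Compare the objective at $S$ with its values at $S\sm Q$ and at $A$.
\end{proof}

The last tool is spectral. It is also proved in Appendix~\ref{app:prelims}.

\begin{lemma}\label{lem:spectral}
There is an absolute integer $C_0\ge1$ such that the following holds. Let $\alpha\in(0,1)$, $\lambda=\alpha^2/C_0$ and $\delta=\lambda/100$. Given a weighted subgraph of $G$ on a set $T$, we can find, with probability $1-m^{-10}$, one of the following:
\begin{enumerate}
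\item a set $A$ with $\delta\mu(T)\le\mu(A)\le\mu(T)/2$ and $c(A,T\sm A)\le\alpha\mu(A)$;
\item a set $S$ with $\mu(S)\ge\mu(T)/2$ that is $(\lambda/8)$-tight in $T$ and has conductance at least $\lambda/16$ with respect to $c$ and $\mu$.
\end{enumerate}
This takes time $O_\alpha(\vol(T)\poly\log m)$ and at most one call to \Trim.
\end{lemma}

\section{The algorithm}\label{sec:alg}

By decreasing $\eps$ and $\gamma$, we may assume that their inverses are integers. Set
\[
\alpha=\frac{\eps\gamma}{1000},\quad L=\frac1\alpha,\quad \phi=\frac\lambda{16},\quad \eta=\frac{\gamma\phi}{16},\quad \tau=\frac{\eta^2}{25},\quad D=\frac1{\tau^2},
\]
with $\lambda$ and $\delta$ as in Lemma~\ref{lem:spectral}. Note that $\eta\le\alpha/16$.

An \emph{arc} of $X\subseteq V$ is an ordered pair $(u,v)$ with $uv\in E(X)$. A \emph{predictor} $w$ maps arcs to $[\tau,1]$. It is a guess of whether $v$ belongs to an unknown community, given that $u$ does. A \emph{test} $g$ maps arcs to $[-1,1]$. Let $\hat g$ be $g$ rounded toward zero to a multiple of $\tau$. The \emph{corrected predictor} $w_g$ is $w-\tau\hat g$, clipped to $[\tau,1]$.

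The algorithm is the call $\Refine(V,w\equiv1,0)$. The weights, bands, pieces and tests are defined in Section~\ref{sec:analysis}, each next to the claim that explains it.

\begin{algorithm}[ht]
\caption{$\Refine(X,w,i)$}
\begin{algorithmic}[1]
\State Compute vertex weights $\pi$ and edge weights $c$ from $w$.
\For{each offset $j\in\{0,\dots,L-1\}$}
\State Split $X$ into bands, and partition each band into expanding and leaky pieces.
\State For each expanding piece $S$, output $(S,\pi,c)$, with $\pi$ and $c$ divided by $\max_S\pi$.
\EndFor
\If{$i<D$}
\State For each of the $L+2$ global tests $g$, run $\Refine(X,w_g,i+1)$.
\State For each piece $S$ and each local test $g$ of $S$, run $\Refine(X\cap\Grow(S,\alpha/D),w_g,i+1)$.
\EndIf
\end{algorithmic}
\end{algorithm}

We first describe the idea. The algorithm never sees a community $H$. It proposes tests, and follows every branch in which one of them exposes an error of $w$ on $H$. Each correction lowers the squared error on $H$ by a fixed amount. So the depth is constant, where recursive cutting has depth $\log n$.

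The main task is to choose the tests so that passing all of them has a useful consequence. We use one simple property of a real set: along its internal edges, any flow enters it as much as it leaves it. We partition the predicted graph into pieces whose boundaries can be spread thinly by a flow. If $H$ passes that flow as a test, few of its edges are cut, so it lies mostly in one piece. A piece that does not expand will have a second flow that drains it, and $H$ cannot pass that one. So the piece expands. In an expander, every statistic can be routed to its mean by a third flow, and this forces $H$ to have the right statistics.

The number of pieces is unbounded. However, a local test is followed only near its own piece, so each vertex takes part in boundedly many branches.

\subsection{The main analysis}\label{sec:analysis}

Fix a call $\Refine(X,w,i)$ and an $\eps$-community $H$. Let $\sum_H$ denote the sum over all arcs $(u,v)$ of $X$ with $u\in H$, divided by $\vol(H)$. Thus $\sum_H1\le1$. Define
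\[
\err(w,g)=\sum\nolimits_H\big(w(u,v)-\one_H(v)\big)g(u,v).
\]
We say that $H$ \emph{passes} $g$ if $\err(w,g)\le3\tau$. Let $y(u,v)=\max(\one_H(v),\tau)$, and define the \emph{loss} to be $\sum_H(w-y)^2\in[0,1]$.

\begin{claim}\label{clm:loss}
If $H$ fails $g$, then replacing $w$ by $w_g$ lowers the loss by at least $\tau^2$. Shrinking $X$ does not raise the loss.
\end{claim}
\begin{proof}
Replacing $\one_H$ by $y$ and $g$ by $\hat g$ changes $\err(w,g)$ by at most $2\tau$. So $\sum_H(w-y)\hat g\ge\tau$, and
\[
\sum\nolimits_H(w-\tau\hat g-y)^2\le\sum\nolimits_H(w-y)^2-2\tau^2+\tau^2.
\]
Clipping only moves values toward $y$. Shrinking $X$ drops nonnegative terms.
\end{proof}

\paragraph{The weights.}
Let $P$ be the Markov matrix on $X$ with $P(u,v)=w(u,v)/d_u$ on arcs and the remaining probability on the diagonal. Put $\sigma=\tau/3$, and let $J$ be the least integer with $(1+\sigma)^{J+1}\ge2m$. Viewing the degrees on $X$ as a row vector $d$, let $\mu_0=\sum_{r=0}^J(1+\sigma)^{-r}dP^r$. Every entry of $dP^{J+1}$ is at most $2m$, so
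\[
\mu_0P=(1+\sigma)\big(\mu_0-d+(1+\sigma)^{-J-1}dP^{J+1}\big)\le(1+\sigma)\mu_0.
\]
Let $\pi(v)$ be $\mu_0(v)/d_v\ge1$ rounded up to a multiple of $\sigma$, and put $\mu(v)=\pi(v)d_v$. Then $\mu_0\le\mu\le(1+\sigma)\mu_0$, and hence
\begin{equation}\label{eq:stat}
\mu P\le(1+\tau)\mu.
\end{equation}
Define
\[
c(uv)=\min\big(\pi(u)w(u,v),\,\pi(v)w(v,u)\big)>0,\qquad q(u,v)=c(uv)/\pi(u)\le w(u,v).
\]
If $f$ is a flow in this weighted graph, then $f/c$ is a test. It is antisymmetric, so it sums to zero over the arcs inside $H$. Therefore
\begin{equation}\label{eq:flow}
\err(q,f/c)=\frac1{\vol(H)}\sum_{u\in H\cap X}\frac{\dv f(u)}{\pi(u)}.
\end{equation}

The first global test lets us replace $w$ by $q$. For an arc $(u,v)$, write $a=\pi(u)w(u,v)$ and $b=\pi(v)w(v,u)$, and put $g_{\rm sym}(u,v)=(a-b)/(a+b)$.

\begin{claim}\label{clm:sym}
If $H$ passes $g_{\rm sym}$ and $g$, then $\err(q,g)\le\eta$.
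\end{claim}
\begin{proof}
Since $a\le\pi(u)$ and $(a-b)_+=\pi(u)(w-q)$, we have
\[
a\,g_{\rm sym}=\frac{a-b}2+\frac{(a-b)^2}{2(a+b)}\ge\frac{a-b}2+\frac{\pi(u)(w-q)^2}4.
\]
By~\eqref{eq:stat}, $\sum_v(a-b)=\mu(u)-(\mu P)(u)\ge-\tau\mu(u)$. Divide by $\pi(u)$ and sum over $u\in H\cap X$. As $g_{\rm sym}$ is antisymmetric,
\[
3\tau\ge\err(w,g_{\rm sym})=\sum\nolimits_Hw\,g_{\rm sym}\ge-\frac\tau2+\frac14\sum\nolimits_H(w-q)^2.
\]
By Cauchy--Schwarz, $\sum_H|w-q|\le\sqrt{14\tau}$. Hence $\err(q,g)\le3\tau+\sqrt{14\tau}\le\eta$.
\end{proof}

\paragraph{The bands.}
Let $\lev(v)=\lfloor\log_2\pi(v)\rfloor$. For offset $j$, the \emph{bands} are the classes of vertices of $X$ with the same value of $\lfloor(\lev(v)+j)/L\rfloor$. Within a band, $\pi$ varies by a factor of at most $2^L$. The second global test is
\[
g_{\rm band}(u,v)=-\min\big(1,(\lev(u)-\lev(v))_+/L\big).
\]

\begin{claim}\label{clm:band}
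If $H$ passes $g_{\rm sym}$ and $g_{\rm band}$, then for some offset at most $2\alpha\vol(H)$ edges of $H\cap X$ join different bands.
\end{claim}
\begin{proof}
The average number of such edges over all offsets is $\vol(H)\sum_H\one_H(v)|g_{\rm band}|$. By Claim~\ref{clm:sym}, this is at most $\vol(H)\big(\eta+\sum_Hq\,|g_{\rm band}|\big)$. If $r=\lev(u)-\lev(v)\ge1$, then $q(u,v)\le\pi(v)/\pi(u)\le2^{1-r}$. So $q\,|g_{\rm band}|\le r2^{1-r}/L\le\alpha$.
\end{proof}

\paragraph{The pieces.}
The next lemma is the structural core of the proof. A graph need not have a partition into constant-conductance expanders that cuts few edges. It does have such a partition if we also allow pieces that can be drained.

\begin{lemma}\label{lem:peel}
With high probability, we can partition a band into a sequence of pieces with the following properties. If $S$ is a piece and $W$ is the union of $S$ and the later pieces, then
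\begin{equation}\label{eq:tight}
c(Q,W\sm S)\le3c(Q,S\sm Q)+26\alpha\mu(Q)\qquad\text{for all }Q\subseteq S.
\end{equation}
Moreover, each piece $S$ is of one of two types.
\begin{itemize}
\item \emph{Expanding:} it has conductance at least $\phi$ with respect to $c$ and $\mu$.
\item \emph{Leaky:} it comes with a flow $h$ such that $\err(q,h/c)\ge\alpha/8$ for every $\eps$-community that $S$ $\frac34$-contains.
\end{itemize}
\end{lemma}

\begin{algorithm}[ht]
\caption{$\Peel(Y)$. The set $W$ of remaining vertices is global, and $\partial$ and \Trim{} refer to the current $W$.}
\begin{algorithmic}[1]
\While{$\mu(Y\cap W)>\mu(Y)/2$}
\State Let $T=\Trim_{4\alpha}(Y\cap W)$, and apply Lemma~\ref{lem:spectral} to $T$.
\If{it returns an expander $S$}
\State Remove $S$ from $W$ as an expanding piece.
\Else
\State Let $A$ be the set returned, and let $Z=\Grow(A,\alpha/8)$.
\State Find $Y'\subseteq Z\cap W$ minimizing $\partial(Y')-\alpha\mu(Y'\cap A)+2\alpha\mu(Y'\sm A)$.\label{step:leak}
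\State If $\mu(Y')\ge\mu(A)/2$, run $\Peel(Y')$.
\State Otherwise, remove $S=\Trim_{26\alpha}(A\sm Y')$ from $W$ as a leaky piece.
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{proof}
Start with $W$ equal to the band, and call $\Peel$ on the current $W$ until $W$ is empty. We maintain that $Y\subseteq W$ and $\partial(Y)\le\alpha\mu(Y)$ at the start of each call. Removing vertices cannot increase $\partial(Y\cap W)$. So by Lemma~\ref{lem:trim}, $T$ is $4\alpha$-tight and $\mu(T)\ge\mu(Y)/4$.

\emph{Case 1, an expander $S$ is returned.} For $Q\subseteq S$, use the tightness of $T$ in $W$ and then that of $S$ in $T$:
\begin{align*}
c(Q,W\sm S)&\le c(Q,T\sm Q)+4\alpha\mu(Q)+c(Q,T\sm S)\\
&=c(Q,S\sm Q)+2c(Q,T\sm S)+4\alpha\mu(Q)\le3c(Q,S\sm Q)+(4\alpha+\lambda/4)\mu(Q).
\end{align*}
This gives~\eqref{eq:tight}.

In the other two cases, the tightness of $T$ gives $\partial(A)\le2c(A,T\sm A)+4\alpha\mu(A)\le6\alpha\mu(A)$. The minimum in Step~\ref{step:leak} is at most $0$, the value of the empty set. Hence
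\begin{equation}\label{eq:smaller}
\partial(Y')\le\alpha\mu(Y'),\qquad \mu(Y')\le\tfrac32\mu(A)\le\tfrac34\mu(Y).
\end{equation}

\emph{Case 2, $\Peel(Y')$ is called.} By~\eqref{eq:smaller}, the invariant holds with the same $\alpha$, so errors do not accumulate in the recursion. The call removes mass at least $\mu(Y')/2\ge\mu(A)/4$.

\emph{Case 3, a leaky piece is removed.} Here $\mu(A\sm Y')\ge\mu(A)/2$ and $\partial(A\sm Y')\le\partial(A)+\partial(Y')\le6.5\alpha\mu(A)$. By Lemma~\ref{lem:trim}, $S$ satisfies~\eqref{eq:tight} and $\mu(S)\ge\mu(A)/4$. For $Q\subseteq(Z\cap W)\sm Y'$, comparing $Y'$ with $Y'\cup Q$ in Step~\ref{step:leak} gives
\[
\alpha\mu(Q\cap A)-2\alpha\mu(Q\sm A)\le\partial(Y'\cup Q)-\partial(Y')\le c\big(Q,W\sm(Y'\cup Q)\big).
\]
Apply Fact~\ref{fact:flow} to $W\sm Y'$, using only the edges that touch $Z$. Take $b=\alpha\mu$ on $A$, $b=-2\alpha\mu$ on $Z\sm A$, and $b=-\infty$ outside $Z$. Extend the resulting flow $h$ by zero. Then $\dv h(u)/\pi(u)$ is at least $\alpha d_u$ on $S$, at least $-2\alpha d_u$ on $Z$, and at least $-d_u$ everywhere. If $S$ $\frac34$-contains $H$, then so does $A$, and $Z$ $(1-\alpha/8)$-contains $H$ by Lemma~\ref{lem:grow}. By~\eqref{eq:flow},
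\[
\err(q,h/c)\ge\tfrac34\alpha-\tfrac14\cdot2\alpha-\tfrac18\alpha=\alpha/8.
\]

By~\eqref{eq:smaller}, the recursion has depth $O(L+\log m)$. In all three cases, an iteration of the loop removes mass at least $\delta\mu(Y)/16$. So the procedure terminates.
\end{proof}

By~\eqref{eq:tight} and Fact~\ref{fact:flow}, each piece $S$ has an internal flow $f_S$ with
\[
\dv f_S(u)\ge\tfrac13\big(c(u,W\sm S)-26\alpha\mu(u)\big)\qquad(u\in S).
\]
The remaining $L$ global tests are the tests $g_j$, one for each offset $j$. The test $g_j$ equals $f_S/c$ inside each piece $S$ of that offset. It equals $-1/3$ on arcs from a piece to a later piece of the same band, and $0$ elsewhere.

\begin{claim}\label{clm:piece}
Suppose that $X$ $(1-\alpha)$-contains $H$ and that $H$ passes all global tests. Then some piece $(1-\gamma/30)$-contains $H$.
\end{claim}
\begin{proof}
Take the offset $j$ from Claim~\ref{clm:band}. Let $x\vol(H)$ be the number of edges of $H$ between different pieces of one band. The arcs between pieces contribute $x/3$ to $\err(q,g_j)$, minus $c(u,W\sm S)/(3\pi(u)\vol(H))$ for each $u\in H\cap X$, where $S$ is the piece of $u$. Adding~\eqref{eq:flow} for the flows $f_S$ gives
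\[
\eta\ge\err(q,g_j)\ge(x-26\alpha)/3.
\]
So $x\le29\alpha$.

Now partition $H$ into $H\sm X$ and its intersections with the pieces. This cuts at most $(\alpha+2\alpha+29\alpha)\vol(H)$ edges. By Lemma~\ref{lem:major}, some part misses at most a fraction $32\alpha/\eps\le\gamma/30$ of the volume. That part cannot be $H\sm X$.
\end{proof}

\paragraph{The local tests.}
A leaky piece has the single local test $h/c$. For an expanding piece $S$ with model $M$, we call the auditor on $M$. For each statistic $F$ that it returns, define
\[
\tilde F(u)=F(u)+\frac1{2d_u}\sum_{v\in S}q(u,v)F(uv)\in[0,3/2]\qquad(u\in S).
\]
The $\mu$-average of $\tilde F$ over $S$ is $\avg F_M$. So the demands $b=\frac\phi2(\tilde F-\avg F_M)\mu$ sum to zero, and
\[
b(Q)\le\phi\min(\mu(Q),\mu(S\sm Q))\le c(Q,S\sm Q)\qquad(Q\subseteq S).
\]
Fact~\ref{fact:flow} gives a flow $f$ inside $S$ with $\dv f=b$. On the arcs of $S$, put
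\[
g_F(u,v)=\frac{f(u,v)}{2c(uv)}-\frac\phi8F(uv),
\]
and let $g_F=0$ elsewhere. The local tests of $S$ are the at most $2k$ tests $\pm g_F$.

\begin{lemma}\label{lem:pass}
Suppose that $H$ passes $g_{\rm sym}$, that a piece $S$ $(1-\gamma/30)$-contains $H$, and that $H$ passes the local tests of $S$. Then $S$ is expanding, and its model $M$ satisfies $|\avg F_H-\avg F_M|\le\gamma$ for each statistic $F$ returned on $M$.
\end{lemma}
\begin{proof}
If $S$ were leaky, Claim~\ref{clm:sym} and Lemma~\ref{lem:peel} would give $\alpha/8\le\eta$, which is false.

Let $H'=H\cap S$. By~\eqref{eq:flow},
\begin{align*}
\vol(H)\err(q,g_F)&=\frac\phi4\sum_{u\in H'}d_u\big(\tilde F(u)-\avg F_M\big)-\frac\phi8\sum_{u\in H'}\sum_{v\in S}q(u,v)F(uv)+\frac\phi4\sum_{e\in E(H')}F(e)\\
&=\frac\phi4\vol(H')\big(\avg F_{H'}-\avg F_M\big).
\end{align*}
Claim~\ref{clm:sym} gives $|\err(q,g_F)|\le\eta$, so $|\avg F_{H'}-\avg F_M|\le8\eta/\phi=\gamma/2$. Passing from $H'$ to $H$ adds $\vol(H\sm S)$ to the denominator of $\avg F$, and between $0$ and $2\vol(H\sm S)$ to its numerator. As $\avg F_{H'}\le3/2$, the value changes by at most $2\gamma/30$.
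\end{proof}

\subsection{Wrapping up}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that all calls to Lemma~\ref{lem:spectral} succeed. Property 2 holds because an expanding piece has conductance at least $\phi$ and lies in one band.

For property 1, note that the pieces of one offset are disjoint. By Lemma~\ref{lem:grow}, a vertex of $X$ is passed to at most $\Lambda=L+2+2kL/\theta(\alpha/D)$ recursive calls. It lies in at most $L$ pieces in each call. So the overlap is at most $L\sum_{i=0}^D\Lambda^i=(2k)^{\poly(1/\eps,1/\gamma)}$.

For property 3, fix $H$. We walk down the recursion tree, maintaining that at depth $i$ the set $X$ $(1-i\alpha/D)$-contains $H$ and the loss is at most $1-i\tau^2$. This holds at the root. If $H$ fails a global test, we follow that test. Otherwise Claim~\ref{clm:piece} gives a piece $S$. If $H$ fails a local test of $S$, we follow that test, and Lemma~\ref{lem:grow} shows that $X$ loses at most $(\alpha/D)\vol(H)$ of $H$. In both cases Claim~\ref{clm:loss} maintains the bound on the loss.

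At depth $D$ the loss is zero, so no test can fail. Hence the walk stops at some call where $H$ passes the global tests and the local tests of $S$. Lemma~\ref{lem:pass} gives the required model. The running time and the success probability are bounded in Appendix~\ref{app:time}.
\end{proof}

\section{Consequences and limits}\label{sec:cons}

\subsection{Covering without loss of conductance}

\begin{theorem}\label{thm:lossless}
For all $\eps\in(0,1]$ and $\gamma\in(0,1/2]$ there is a constant $t$ with the following property. Every graph has a family of models, with overlap at most $t$ and memberships at least $1/t$, such that every $\eps$-community $H$ is $(1-\gamma)$-contained in a model of conductance at least $(1-\gamma)\Phi(H)$.
\end{theorem}
\begin{proof}
It suffices to obtain conductance $(1-\gamma)\eps$. Indeed, we can then use $\gamma/2$ in place of $\gamma$, and take the union of the families for the thresholds $\eps(1-\gamma/2)^{-i}\le1$, $i\ge0$.

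Apply Theorem~\ref{thm:main} with accuracy $\gamma'=\eps\gamma^2/20$ and the following $2$-auditor. Given $(S,\pi,c)$, start with $R=\emptyset$, and write $r=\mu(R)/\mu(S)$. While $r<\gamma/4$ and the model induced on $S\sm R$ has a cut of ratio below $(1-\gamma)\eps$, add the lighter side of that cut to $R$. Return the indicator of $R$ and the indicator of the edges with exactly one end in $R$.

At the end, $c(R,S\sm R)\le(1-\gamma)\eps\mu(R)$. Also $r\le1/2+\gamma/8$, so $\min(r,1-r)\ge(1-\gamma/2)r$. Suppose that this is the model that Theorem~\ref{thm:main} provides for $H$. The two statistics and the expansion of $H$ give
\[
\eps\big((1-\gamma/2)r-\gamma'\big)\le\frac{e(H\cap R,H\sm R)}{\vol(H)}\le(1-\gamma)\eps r+\gamma'.
\]
So $r\le4\gamma'/(\eps\gamma)=\gamma/5$. The loop therefore ended because no sparse cut remained, and the model induced on $S\sm R$ has conductance at least $(1-\gamma)\eps$. It misses at most a fraction $r+2\gamma'\le\gamma$ of $H$. These induced models form the family.
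\end{proof}

This auditor solves sparsest cut exactly, so Theorem~\ref{thm:lossless} is an existence statement.

The argument extends to a directed graph with underlying simple graph $G$. Define directed conductance by counting, in $c(A,S\sm A)$, only the edges that carry an arc from $A$ to $S\sm A$. Then there is a family of constant overlap in which every set of directed conductance at least $\eps$ is $(1-\gamma)$-contained in a model of directed conductance at least $\eps/4$.

To see this, let the auditor remove sides of ratio below $\eps/4$ in either direction. Let $R^+$ be the union of the sides with few outgoing arcs, and $R^-$ the union of the others. Every arc from $R^+$ to $S\sm R^+$ was counted when its first endpoint was removed, so these arcs weigh at most $\eps\mu(R)/4$. The same holds for the arcs entering $R^-$. The auditor returns the heavier of the two sets and its sparse boundary. Now $\eps(r/2-\gamma')\le\eps r/4+\gamma'$, so again $r\le\gamma/5$.

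\subsection{Covering by sets}

\begin{theorem}\label{thm:sets}
For $\eps\in(0,1]$ and $\gamma\in(0,1/2]$, one can compute, in time $O_{\eps,\gamma}(m^{1+o(1)})$ and with high probability, a family of sets of conductance $\gamma^{O(1/\eps)}$ and overlap $2^{\poly(1/\eps)}\gamma^{-O(1/\eps)}$ such that every $\eps$-community is $(1-\gamma)$-contained in one of them.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} with accuracy $1/2$ and no statistics. Since $c\le1$ and $\pi\ge2^{-O(1/\eps)}$, every support $S$ has conductance $2^{-O(1/\eps)}$ as a set. Output the sets $\Grow(S,\gamma)$, and apply Lemma~\ref{lem:grow}.
\end{proof}

This gives a guarantee for coverage, the objective studied in~\cite{BS26}, measured here by volume. For any family of $\eps$-communities with overlap $s$, the output covers all but a $\gamma s$ fraction of the volume that this family covers.

\subsection{Lower bounds}

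Call a family of sets an \emph{$(\eps,\gamma)$-cover} if every $\eps$-community is $(1-\gamma)$-contained in a member.

\begin{theorem}\label{thm:lower}
Let $\eps$ be sufficiently small.
\begin{enumerate}
\item (Conductance) For all $\gamma\le1/40$ and all $t$, there is a graph in which every $(\eps,\gamma)$-cover of overlap at most $t$ has a member of conductance at most $\gamma^{\Omega(1/\eps)}$.
\item (Overlap) For every $\varphi>0$, there is a graph in which every $(\eps,1/4)$-cover by $\varphi$-communities has overlap $2^{\Omega(1/\eps)}$.
\item (Size) For all $t$ and $K$, there is a graph with the following property. For every family of overlap at most $t$, some $\frac1{16}$-community $H$ is not $\frac12$-contained in any member of volume at most $K\vol(H)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part 1 shows that the conductance in Theorem~\ref{thm:sets} is optimal up to the constant in the exponent, and that Theorem~\ref{thm:lossless} needs fractional memberships. Part 2, applied to the supports, shows that exponential overlap is unavoidable in Theorem~\ref{thm:main}. Part 3 shows that the communities cannot be recovered as sets with bounded overlap, which is why Theorem~\ref{thm:main} recovers them up to statistics. We leave open the best polynomial in the exponent of the overlap.

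\appendix
\section{Appendix}

\subsection{Proofs from Section~\ref{sec:prelims}}\label{app:prelims}

\begin{proof}[Proof of Lemma~\ref{lem:grow}]
Let $\bar\psi(v)$ be the average of a function $\psi$ over the neighbors of $v$ in $G$. Start with $\psi=\one_S$. While some $v\notin S$ has $\bar\psi(v)>4\max(\psi(v),\theta)$, set $\psi(v)=\bar\psi(v)/2$. Let $Z$ be the final support of $\psi$.

Values only increase, and nonzero values lie in $[2\theta,1]$. Each vertex $v$ is updated at most $\log_2(1/\theta)$ times, at cost $O(d_v)$ each. So the running time follows from part 1. At the end,
\begin{equation}\label{eq:psi}
2\psi(v)\le\bar\psi(v)\le4\max(\psi(v),\theta)\qquad(v\notin S).
\end{equation}

\emph{Part 1.} Let $P_G$ be the random walk matrix of $G$. By~\eqref{eq:psi}, $\psi\le\one_S+P_G\psi/2$, so $\psi\le\sum_{i\ge0}2^{-i}P_G^i\one_S$. Hence $\sum_vd_v\psi(v)\le2\vol(S)$. For a family of overlap $t$, the functions $\psi$ sum to at most $2t$ at each vertex. Both bounds follow since $\psi\ge2\theta$ on $Z$.

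\emph{Part 2.} Let $z=-\log_2\max(\psi,\theta)$. For $v\notin S$, the inequality $\log_2x\le x$ and~\eqref{eq:psi} give $\sum_{u\sim v}(z(v)-z(u))_+\le4d_v$. For $s\ge0$, let $H_s=\{v\in H:z(v)>s\}$. This set avoids $S$, so it has at most half the volume of $H$. Therefore
\[
8\vol(H_{s+8/\eps})\le\eps\int_s^\infty\vol(H_r)\,dr\le\int_s^\infty e(H_r,H\sm H_r)\,dr\le\sum_{v\in H_s}\sum_{u\sim v}(z(v)-z(u))_+\le4\vol(H_s).
\]
With $j=\lceil\log_2(1/\kappa)\rceil$, we get $\vol(H_{8j/\eps})\le\kappa\vol(H)$. Every vertex of $H\sm Z$ has $z=9j/\eps$, and so lies in this set.

\emph{Part 3.} Let $Z=A\cup B$ be a partition with $\vol(A\cap S)\le\vol(B\cap S)$, and let $x=e(A,B)$. Then $\vol(A\cap S)\le x/\Phi(S)$. For $v\in Z\sm S$,~\eqref{eq:psi} gives
\[
\sum_{u\sim v,\ u\in Z}(\psi(u)-\psi(v))\ge d_v(\bar\psi(v)-\psi(v))\ge\theta d_v.
\]
Sum over $v\in A\sm S$. The edges inside $A\sm S$ cancel, and every other edge contributes at most $1$. So $\theta\vol(A\sm S)\le x+\vol(A\cap S)$, and $\vol(A)\le3x/(\theta\Phi(S))$.
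\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
If $|T|=1$, return $S=T$. Otherwise use the inner product $\langle x,y\rangle=\sum_v\mu(v)x_vy_v$, and let $\mathcal E(x)=\sum_{uv}c(uv)(x_u-x_v)^2$. For $A\subseteq T$, let $K_A$ be the self-adjoint operator on mean-zero functions with quadratic form $\mathcal E(x)+\|x\one_A\|^2$. Then $0\preceq K_A\preceq3I$. Put $s=\lambda^{-1}\ln(3|T|/\lambda)$.

\emph{The procedure.} Start with $A=\emptyset$ and perform $O(\log(m/\lambda))$ rounds. In each round, draw a standard Gaussian $\xi$ in the mean-zero space, and let $x=e^{-sK_A/2}\xi$. Let $\nu$ be a $\mu$-median of $x$. Call $U$ \emph{good} if
\[
c(U,T\sm U)+\mu(U\cap A)\le(\alpha/4)\mu(U).
\]
Let $U_+$ be the largest good set of the form $\{x>r\}$ with $r\ge\nu$, and let $U_-$ be the largest of the form $\{x<r\}$ with $r\le\nu$. Either may be empty. Add $U_+$ and then $U_-$ to $A$, and stop as soon as $\mu(A)\ge\delta\mu(T)$.

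Adding a good set $U$ adds at most $(\alpha/4)\mu(U)$ to the boundary of $A$, and at least $\mu(U)/2$ to its mass. So $c(A,T\sm A)\le(\alpha/2)\mu(A)$ throughout. If we stop, then $\mu(A)\le(1/2+\delta)\mu(T)$, and the lighter of $A$ and $T\sm A$ gives outcome 1. If we never stop, we return $S=\Trim_{\lambda/8}(T\sm A)$, computed in $T$.

\emph{Outcome 2 holds if $K_A\succeq\lambda I$ at the end.} Let $Q\subseteq T\sm A$ have $p=\mu(Q)/\mu(T)\le1/2$. Evaluating the quadratic form at $\one_Q-p$ gives
\[
c(Q,T\sm Q)\ge\lambda(1-p)\mu(Q)-p^2\mu(A)\ge\lambda\mu(Q)/4.
\]
If $Q\subseteq S$, tightness gives $c(Q,T\sm Q)\le2c(Q,S\sm Q)+\lambda\mu(Q)/8$. So $S$ has conductance at least $\lambda/16$. By Lemma~\ref{lem:trim}, $\mu(S)\ge(1-\delta-8\delta/\lambda)\mu(T)\ge\mu(T)/2$.

\emph{Progress in one round.} Let $\Psi=\operatorname{tr}e^{-sK_A}$. It is at most $|T|$ and never increases. While $K_A$ has an eigenvalue below $\lambda$, we have $\Psi\ge e^{-s\lambda}=\lambda/(3|T|)$. We show that each such round, with probability at least $1/30$, either stops or lowers $\Psi$ by a constant factor. A Chernoff bound then completes the proof.

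Let $\sigma_v=\mathbb E[\mu(v)x_v^2]$, so that $\sum_v\sigma_v=\mathbb E\|x\|^2=\Psi$. Splitting the spectrum at $2\lambda$ gives $\mathbb E\langle x,K_Ax\rangle\le2\lambda\Psi+3|T|e^{-2s\lambda}\le3\lambda\Psi$. Consider the events
\[
\|x\|^2\ge\Psi/2,\qquad\langle x,K_Ax\rangle\le120\lambda\Psi,\qquad\sum_v\mu(v)^2x_v^4/\sigma_v\le120\Psi.
\]
Since $\mathbb E\|x\|^4\le3\Psi^2$, the first has probability at least $1/12$ by the Paley--Zygmund inequality. Each of the others fails with probability at most $1/40$ by Markov's inequality. Assume that all three hold and that the round does not stop. Then $U=U_+\cup U_-$ has $\mu(U)\le\delta\mu(T)$, and $\mathcal E(x)+\|x\one_A\|^2\le240\lambda\|x\|^2$.

Let $y=x-\nu$. As $\nu^2\mu(T)\le2\|x\|^2$, we have $\|y\|^2\le3\|x\|^2$ and $\|y\one_A\|^2=O(\lambda)\|x\|^2$. Every level set $\{y_+^2>r\}$ is either contained in $U_+$ or not good. Integrating over $r\ge0$ and using Cauchy--Schwarz,
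\[
\|y_+\one_{T\sm U_+}\|^2\le\frac4\alpha\Big(\sum_{uv}c(uv)\big|y_+(u)^2-y_+(v)^2\big|+\|y\one_A\|^2\Big)\le\frac4\alpha\Big(\sqrt{2\mathcal E(x)}\,\|y\|+\|y\one_A\|^2\Big).
\]
The same holds for the negative part. So $\|y\one_{T\sm U}\|=O(C_0^{-1/4})\|x\|$. Since $x$ has mean zero,
\[
|\nu|\sqrt{\mu(T)}=\frac{|\langle y,1\rangle|}{\sqrt{\mu(T)}}\le\sqrt\delta\,\|y\|+\|y\one_{T\sm U}\|=O(C_0^{-1/4})\|x\|.
\]
Let $N=U\sm A$. These bounds give $\|x\one_{T\sm N}\|=O(C_0^{-1/4})\|x\|$. For large $C_0$, we get $\|x\one_N\|^2\ge\|x\|^2/2\ge\Psi/4$. By Cauchy--Schwarz and the third event, $\sum_{v\in N}\sigma_v\ge\Psi/1920$.

Write $K_{A\cup N}=K_A+R$, where $0\preceq R\preceq I$. Then $e^{-sR}\preceq I-R/2$, and the Golden--Thompson inequality gives
\[
\operatorname{tr}e^{-sK_{A\cup N}}\le\operatorname{tr}\big(e^{-sK_A}e^{-sR}\big)\le\Psi-\frac12\sum_{v\in N}\sigma_v\le\Big(1-\frac1{3840}\Big)\Psi.
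\]

\emph{Running time.} We use a mean-zero approximation $\tilde x$ with $\|\tilde x-x\|\le\lambda^2/(3|T|)$. With overwhelming probability, $O_\alpha(\log m)$ terms of the Taylor series suffice. On the three events, the error is at most $\lambda\|x\|$, so $\langle\tilde x,K_A\tilde x\rangle=O(\lambda)\|\tilde x\|^2$. The sweep argument applies to $\tilde x$, and its conclusion $\|\tilde x\one_{T\sm N}\|=O(C_0^{-1/4})\|\tilde x\|$ carries over to $x$. A round consists of these matrix-vector products and one sort.
\end{proof}

\subsection{Runtime Analysis}\label{app:time}

Constants in this subsection depend on $\eps$, $\gamma$ and $k$. Each vertex lies in $O(1)$ of the sets $X$. So it suffices to show that a call to \Refine, apart from its recursive calls, takes time $\vol(X)\,m^{o(1)}$.

Computing $\pi$ takes time $O(\vol(X)\log m)$. Within a band, mass and volume are proportional up to the constant factor $2^L$. An iteration of $\Peel(Y)$, apart from its recursive call, uses Lemmas~\ref{lem:grow} and~\ref{lem:spectral} at most once each. It also solves $O(1)$ flow problems on $O(\vol(Y))$ edges, since vertices outside $Y\cup Z$ can be contracted. The iteration removes volume $\Omega(\vol(Y))$, and iterations at the same recursion depth remove disjoint sets. The depth is $O(\log m)$, so the sum of $\vol(Y)$ over all iterations is $O(\vol(X)\log m)$. For each piece $S$, the tests and the inputs to the recursive calls need $O(1)$ further flow problems and calls to \Grow, each of size $O(\vol(S))$.

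The values of $w$ are multiples of $\tau^2$, and those of $\pi$ are multiples of $\tau/3$ of size $O(m)$. After scaling, every flow problem therefore has integer data bounded by $\poly(m)$. A maximum flow and a minimum cut on $s$ edges with such data can be found deterministically in time $s^{1+o(1)}\poly\log m$~\cite{flow23}. This gives the bound $m^{1+o(1)}$. Lemma~\ref{lem:spectral} is used $O(m\log m)$ times, so all its calls succeed with high probability.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{Part 1.} Let $r=\lfloor\log_2(1/(20\gamma))\rfloor\ge1$, and let $\ell$ be an integer to be chosen. Take the complete binary tree with $2^r$ leaves, and replace each node by a path on $\ell$ vertices. Call the resulting rooted tree $\mathcal T$. It has fewer than $\ell2^{r+1}$ vertices. Its leaves have height $0$, and the $\ell$ vertices of its \emph{top path} have height at least $\ell r$.

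A \emph{block} has a vertex $(x,a)$ for every $x\in\mathcal T$ and every binary string $a$ whose length is the height of $x$. Join $(x,a)$ to $(x',a')$ if $x'$ is the parent of $x$ and $a'$ extends $a$. Take $N$ blocks, and put a cubic graph with edge expansion at least an absolute constant $h_0>0$~\cite{HLW06} on their $N2^r$ vertices of height $0$. The maximum degree is $5$.

Choose a uniformly random string of length $\ell(r+1)$ independently for each block. Let $H$ consist of the vertices $(x,a)$ such that $a$ is a prefix of the string of their block. So $H$ has one copy of $\mathcal T$ in each block.

We first bound $\Phi(H)$. Let each vertex of $H$ send one unit down its tree, split evenly among the leaves below it. Each edge carries, and each leaf receives, at most $\ell(1+\frac12+\cdots)\le2\ell$. Let $H=A\cup B$ be a partition in which $A$ has at most half of the leaves. Then $A$ has at most $e(A,B)/h_0$ leaves, so $|A|\le2\ell(1+1/h_0)e(A,B)$. Thus every such $H$ is an $\eps$-community for a suitable $\ell=\Theta(1/\eps)$.

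Now fix a set $C$ with $\Phi(C)\ge48\cdot2^{r-\ell r}$. At most $3\cdot2^r$ edges leave a block. So in every block, except possibly one that holds more than half the volume of $C$, the set $C$ has at most $3\cdot2^r/\Phi(C)\le2^{\ell r}/16$ vertices. In such a block, it meets the top path of $H$ with probability at most $1/16$. If $C$ $(1-\gamma)$-contains $H$, it misses volume at most $10\gamma N\ell2^r\le N\ell/2$, and so it meets at least $N/2$ top paths. This has probability at most $2^N16^{1-N/2}=16\cdot2^{-N}$.

A cover by such sets therefore needs $2^N/16$ members, while overlap $t$ allows only $tn=O_{t,\eps,\gamma}(N)$. For large $N$, some member has conductance below $48\cdot2^{r-\ell r}=\gamma^{\Omega(1/\eps)}$.

\medskip
\emph{Part 2.} Levi et al.~\cite[Lemma 2]{LMRRS15} construct arbitrarily large cubic graphs of girth at least $(\log\log n)/2000$ in which every subgraph on $s>2$ vertices has edge expansion at most $(4\log\log s)^2/\log s$. In these graphs, a $\varphi$-community is connected and has at most $s_0(\varphi)$ vertices. Let $\ell=\lfloor1/(6\eps)\rfloor$, and take the girth larger than $s_0+4\ell$. Then a $\varphi$-community induces a tree, and it meets any path on $4\ell$ vertices in a subpath.

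Every path on $4\ell$ vertices is an $\eps$-community, and a member that $\frac34$-contains it contains its middle $2\ell$ vertices. So each of the $3n2^{2\ell-3}$ paths on $2\ell$ vertices lies in a member. Root a member $C$, and traverse such a path from its deeper end. The path goes up and then takes $i\le\ell-1$ steps down, with at most two choices for each step down. So $C$ contains at most $|C|2^\ell$ of the paths. Hence $\sum_C|C|\ge n2^{\ell-2}$, and the overlap is at least $2^{\ell-2}$.

\medskip
\emph{Part 3.} Take an integer $a\ge\max(3,4K)$ and an even $N>16t$. Join two points of $[a]^N$ if they differ in exactly $N/2$ coordinates. This graph is regular. Consider the $aN$ sets $\{x:x_i=j\}$.

Each of these sets keeps half of the edges at each of its vertices. The random walk inside it changes a random set $R$ of $N/2$ of the other $N-1$ coordinates. Its nontrivial eigenvalues are $\mathbb E(-1/(a-1))^{|R\cap I|}$ for nonempty sets $I$ of these coordinates. They are at most $3/4$, because $R$ meets $I$ with probability at least $1/2$. By the easy direction of Cheeger's inequality, each of the sets is a $\frac1{16}$-community.

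Suppose that $C$ has density $p\le1/4$ and $\frac12$-contains $r$ of these sets. Let $Y(x)$ be the number of these $r$ sets that contain a uniformly random point $x$. Any two of the sets are independent or disjoint, so $\mathbb EY=r/a$ and $\operatorname{Var}Y\le r/a$. Hence
\[
\frac r{2a}\le\mathbb E[Y\one_C]\le\frac{pr}a+\sqrt{\frac{pr}a},
\]
which gives $r\le16pa$. The densities of all members sum to at most $t$. So the members of density at most $1/4$ account for at most $16ta<aN$ of the sets. Any member that $\frac12$-contains one of the remaining sets is more than $a/4\ge K$ times as large as that set. \qed

\end{document}
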